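\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pa}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\e}{\mathrm e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Exponential Cost of Bona Fide Conditional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator of a conditional distribution is bona fide if it returns a probability measure. We determine the cost of this requirement when the estimator must deliver the conditional expectation of any bounded test function without being told which one. For every covariate distribution and every symmetric bounded class of covariate effects, with no regularity in the response, we characterize the minimax risk by a convex program, up to universal constants. In kernel models, the sample size needed by signed estimators is controlled by the logarithm of the covering number. Bona fide estimators can need a power of the covering number itself, whatever the spectrum. In particular, their optimal dimension-free rate is $1/\log n$ instead of $n^{-1/2}$, already for the Gaussian kernel. We also find how much regularity in the response removes the gap. On a scale from $\theta=0$ (none) to $\theta=1$ (the assumption of kernel density machines), the optimal bona fide rate is $n^{-\min\{\theta,1/2\}}$ up to logarithmic factors.
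\end{abstract}

\section{Introduction}

A main reason to estimate the conditional distribution of $Y$ given $X$ is that a single fit then yields $\E[f(Y)\mid X]$ for every test function $f$. Ideally the fit has three properties. It is a probability measure, so that one can sample from it, price with it, and obtain nonnegative variances. It needs no structure on the response space. And it converges at a polynomial rate that does not depend on the dimension of $X$.

Existing methods have two of these properties. Local averaging has the first two \citep{Stone,DMP}. Conditional mean embeddings have the last two, but their weights can be negative \citep{Song,LMMG}. The kernel density machines (KDM) of Della Vecchia, Filipovi\'c and Schneider \citep{KDM} have the first and the third. They learn the density of the joint law with respect to the product of its marginals in a reproducing kernel Hilbert space (RKHS), then truncate and normalize it. This gives dimension-free guarantees for all test functions, provided that the density is regular in the response as well as in the covariate. It is natural to ask whether regularity in the response is needed, since none of the individual regressions uses it.

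We show that it is needed, that the cost of dropping it is exponential, and that exactly half of it suffices. Our lower bounds apply to all estimators, including conditional generative models, and do not restrict computation.

\paragraph{Related work.}
The negative weights of conditional mean embeddings are a stated motivation for the density approach in \citep{FMS}, on which KDM builds. The optimal rates for signed kernel estimators are known \citep{CDV,LMMG}, and we rederive them only for comparison. Minimax theories for conditional distributions exist under total variation \citep{LNB}, Wasserstein and H\"older metrics \citep{DMP,TY}, and scoring rules \citep{KTG}. These losses are norms of the estimation error, so a signed estimate can be replaced by a nearest probability measure at the cost of a constant factor. The phenomenon studied here cannot appear in them.

In fixed dimension it is classical that positive linear operators have limited approximation order \citep{Kor}. Limits of linear estimators are studied in \citep{DLM}. Those results concern restricted families of procedures. We are not aware of earlier work that characterizes the minimax risk of bona fide estimators for general classes, or that separates it exponentially from the signed risk.

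We borrow two ideas. Hiding random signs in more cells than there are observations is a standard device, used on the covariate in \citep[Theorem 2.2]{LNB}. We use it on the response. Conditioning on a Gaussian observation to obtain a small residual covariance at a small information cost is due to \citep{Eld,EM}. It is closely related to the covariance loss bounds of \citep{BSV,JSS}.

\paragraph{Contributions.}
(i) We characterize the minimax risks of bona fide and of signed estimators by one convex program, with and without a positivity constraint (Theorem~\ref{thm:char}).
(ii) For kernel models we show that positivity replaces metric entropy by the covering number (Theorem~\ref{thm:cover}). This gives the exact dimension-free rates and the amount of negative mass that faster rates require (Corollary~\ref{cor:rates}).
(iii) We give a bona fide kernel estimator that is optimal for every covariate distribution without knowing it, up to a constant factor and an additive term of order $\log(n)/n$ (Theorem~\ref{thm:adapt}).
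(iv) We find the optimal rate under partial regularity in the response and attain it with a variant of KDM (Theorem~\ref{thm:theta}).

\paragraph{Organization.}
Section~\ref{sec:frame} defines the risk and the models. Section~\ref{sec:char} contains the general characterization, and Section~\ref{sec:kernel} evaluates it for kernels. Section~\ref{sec:app} treats KDM and conditional samplers, and Section~\ref{sec:concl} closes with open questions. All proofs are in the appendix.

\section{Bona fide estimation: General framework}\label{sec:frame}

Let $X$ take values in a countably generated measurable space $\Xcal$, and let $Y$ take values in $\Ycal$. Until Section~\ref{sec:app} we take $\Ycal=[0,1]$. The upper bounds use no property of this space. As in \citep{KDM}, the joint law $\Q$ has a density $g$ with respect to the product $\Pa_X\otimes\Pa_Y$ of its marginals. The conditional distribution is then
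\[
\pi_x(dy)=g(x,y)\,\Pa_Y(dy).
\]
We write $\pi_xf=\int f\,d\pi_x$ and denote the norm of $L^2_{\Pa_X}$ by $\|\cdot\|_2$. The letters $C,c$ stand for positive universal constants that may change from line to line.

We observe an i.i.d.\ sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from $\Q$, with $n\ge2$, and let $X_0\sim\Pa_X$ be independent of it. An \emph{estimator} measurably assigns a signed measure $\hat\pi_x$ on $\Ycal$ to the sample and to each $x$. Its \emph{mass} is the supremum of the total variation norms of these measures, which we assume to be finite. It is \emph{bona fide} if $\hat\pi_x$ is always a probability measure. Its risk is
\begin{equation}\label{eq:risk}
\Rcal(\hat\pi,\Q)\coloneqq\sup_{\|f\|_\infty\le1}\E\big(\hat\pi_{X_0}f-\pi_{X_0}f\big)^2 .
\end{equation}
The test function is thus arbitrary and unknown to the estimator, but it does not depend on the sample. This is the sense in which \citep[Section 5.2.1]{KDM} interpret their guarantee for conditional expectations. If the supremum were taken inside the expectation, every finitely supported estimator, including the normalized KDM estimator, would be inconsistent for atomless $\Pa_Y$.

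\medskip\noindent\textbf{Standing Assumption.}
\emph{$\Fcal$ is a set of measurable functions $h$ on $\Xcal$ with $|h|\le1/2$ and $\int h\,d\Pa_X=0$. It contains $0$ and satisfies $\Fcal=-\Fcal$.}
\medskip

The model $\Mcal(\Fcal)$ consists of all laws with covariate distribution $\Pa_X$ such that
\[
h_y\coloneqq g(\cdot,y)-1\in\Fcal\qquad\text{for every }y .
\]
Neither $\Pa_Y$ nor the dependence of $h_y$ on $y$ is restricted further. We compare
\[
\Rcal_n^+(\Fcal)\coloneqq\inf_{\hat\pi\text{ bona fide}}\ \sup_{\Q\in\Mcal(\Fcal)}\Rcal(\hat\pi,\Q)
\]
with the minimax risk $\Rcal_n^\pm(\Fcal)$ over all estimators. In both cases the estimator may know $\Fcal$ and $\Pa_X$.

A \emph{kernel} means a measurable reproducing kernel $k$ with $k(x,x)\le1$ and separable RKHS $\Hcal$. Let $\phi(x)=k(\cdot,x)$, and let $\mu$ and $\Gamma$ be the mean and the covariance operator of $\phi(X)$. The kernel model is given by
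\[
\Fcal_k\coloneqq\big\{\langle u,\phi(\cdot)-\mu\rangle_\Hcal:\ \|u\|_\Hcal\le1/4\big\}.
\]
In $L^2_{\Pa_X}$ this is an ellipsoid $\{\sum_i\sqrt{a_i}\,t_i\psi_i:\sum_it_i^2\le1\}$. Here the $\psi_i$ are orthonormal and centered, and $a_1\ge a_2\ge\cdots$ are the eigenvalues of $\Gamma/16$, so that $\sum_ia_i\le1/16$.

\begin{remark}
The radius $1/4$ is a normalization. Our lower bounds persist for any larger radius $R$. The upper bounds of Section~\ref{sec:kernel} persist with a factor $16R^2$, because their bias terms are homogeneous in $u$.
\end{remark}

\section{A characterization of the minimax risk}\label{sec:char}

For $W\in L^2_{\Pa_X\otimes\Pa_X}$ we write $Wh(x)=\int W(x,x')h(x')\,\Pa_X(dx')$ and denote the $L^2$-norm of $W$ by $\|W\|_{\rm HS}$. We call $W$ \emph{Markov} if $W\ge0$ and $W1=1$. Define the convex functional
\[
\Phi_n(W)\coloneqq\sup_{h\in\Fcal}\|Wh-h\|_2^2+\frac1n\|W\|_{\rm HS}^2 ,
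\]
and let $\Phi_n^+$ and $\Phi_n^\pm$ be its infima over Markov $W$ and over all $W$ with $W1=1$, respectively.

\begin{theorem}\label{thm:char}
For all $\Pa_X$, $\Fcal$ and $n$,
\[
\tfrac16\Phi_n^+\le\Rcal_n^+(\Fcal)\le4\Phi_n^+,\qquad
\tfrac16\Phi_n^\pm\le\Rcal_n^\pm(\Fcal)\le\Phi_n^\pm .
\]
For Markov $W$, the Nadaraya--Watson estimator
\begin{equation}\label{eq:NW}
\hat\pi_x=\frac{\sum_{i=1}^nW(x,X_i)\,\delta_{Y_i}}{\sum_{i=1}^nW(x,X_i)}
\end{equation}
has risk at most $4\Phi_n(W)$ on $\Mcal(\Fcal)$.
\end{theorem}
Here and below, a normalized estimator with zero denominator is set to $\delta_{Y_1}$. We prove the theorem in Appendix~\ref{app:char}.

Up to a constant factor, then, no bona fide estimator improves on local averaging with well-chosen weights. This includes estimators that use the responses nonlinearly or place mass outside the sample. The reason is the following reduction, proved in Appendix~\ref{app:red}.

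\begin{lemma}\label{lem:red}
Let $\hat\pi$ have mass at most $\Lambda$, where $\Lambda\ge1$, and risk at most $r$ on $\Mcal(\Fcal)$. For every even $M\ge2n^2$ there are measurable weights $w_i=w_i(X_0,\dots,X_n)$ with $\sum_{i=1}^n|w_i|\le\Lambda$ such that
\[
\sup_{h\in\Fcal}\E\Big(\sum_{i=1}^nw_ih(X_i)-h(X_0)\Big)^2+\frac34\,\E\sum_{i=1}^nw_i^2\le r+\frac{12\Lambda^2n^2}{M}.
\]
If $\hat\pi$ is bona fide, the weights are nonnegative.
\end{lemma}

The next result shows that this forces exponential sample sizes whenever the class contains many sub-Gaussian directions. Its proof is in Appendix~\ref{app:subg}.

\begin{proposition}\label{prop:subg}
Let $\psi=(\psi_1,\dots,\psi_d)$ be orthonormal in $L^2_{\Pa_X}$, with $\E\,\e^{\langle t,\psi(X)\rangle}\le\e^{s^2|t|^2/2}$ for all $t\in\R^d$. Suppose that $\sqrt a\,\psi_l\in\Fcal$ for all $l$. Then, for $\Lambda\ge1$, every estimator of mass at most $\Lambda$ satisfies
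\[
\sup_{\Q\in\Mcal(\Fcal)}\Rcal(\hat\pi,\Q)\ge a\Big(1-\Lambda s\sqrt{2\log(2n)/d}\Big)_+^2 .
\]
\end{proposition}

\section{Kernel models and optimal error rates}\label{sec:kernel}

Let $N(\epsilon)$ be the least number of $L^2_{\Pa_X}$-balls of radius $\sqrt\epsilon$ that cover $\Fcal_k$. Nonparametric rates usually result from balancing $\epsilon$ against $\log N(\epsilon)/n$ \citep{YB}. Our main theorem says that positivity removes the logarithm.

\begin{theorem}\label{thm:cover}
\begin{enumerate}
\item For every kernel, every $\Pa_X$ and every $\epsilon\in(0,1/6]$,
\[
\Rcal_n^\pm(\Fcal_k)\le C\Big(\epsilon+\frac{1+\log N(\epsilon)}{n}\Big),\qquad
\Rcal_n^+(\Fcal_k)\le C\Big(\epsilon+\frac{N(\epsilon)\log(1/\epsilon)}{n}\Big).
\]
\item For every nonincreasing sequence $a_i\ge0$ with $\sum_ia_i\le1/32$, there are a kernel and a distribution $\Pa_X$ with this spectrum such that, for all $n$ and $\epsilon>0$,
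\[
\Rcal_n^+(\Fcal_k)\le\epsilon\quad\text{implies}\quad n\ge\max\big\{N(C\epsilon)^{1/4},\,1/(4\epsilon)\big\}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cover}. For a given spectrum, the worst-case sample complexity of bona fide estimation is therefore polynomially equivalent to $N(\epsilon)/\epsilon$, up to a constant rescaling of $\epsilon$.

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item Let $\beta\ge1$. Taking suprema over all kernels and covariate distributions with $a_i\le i^{-\beta}/16$, we have, with constants depending only on $\beta$,
\[
\sup\Rcal_n^\pm(\Fcal_k)\asymp n^{-\beta/(\beta+1)},\qquad
\sup\Rcal_n^+(\Fcal_k)\asymp(\log n)^{-\beta}.
\]
\item The case $\beta=1$ comprises all kernels and distributions. Its two lower bounds, of orders $n^{-1/2}$ and $1/\log n$, hold for the Gaussian kernel $\exp(-|x-x'|^2/(2d))$ and the uniform distribution on $\{-1,1\}^d$, with $d=\lceil\sqrt n\rceil$ and $d=\lceil8\log(2n)\rceil$, respectively.
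\item For $\beta=1$ and $\Lambda\ge1$, the worst-case minimax risk among estimators of mass at most $\Lambda$ lies between
\[
c\Big(n^{-1/2}+\frac1{\Lambda^2\log n}\Big)\quad\text{and}\quad C\Big(n^{-1/2}+\frac1{\Lambda^2}\Big).
\]
\end{enumerate}
\end{corollary}
See Appendix~\ref{app:rates} for the proof. A source condition of order $\nu$ on the covariate corresponds to $\beta=1+2\nu$. The signed rate is then the rate $n^{-(1+2\nu)/(2+2\nu)}$ of \citep{KDM}, while the bona fide rate stays logarithmic for every $\nu$. Part 3 shows that the negative weights are large: an estimator with worst-case risk of order $n^{-1/2}$ needs mass at least of order $n^{1/4}/\sqrt{\log n}$.

The optimal $W$ in \eqref{eq:NW} depends on $\Pa_X$. We next remove this dependence. Given a query point $x$, let $K$ be the kernel matrix of $(x,X_1,\dots,X_n)$, indexed by $0,\dots,n$. Among stochastic matrices with zero diagonal, let $A^\star$ be the unique minimizer of the strictly convex function
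\begin{equation}\label{eq:J}
J(A)\coloneqq\frac1{n+1}\Big(\frac1{16}\big\|(A-I)K(A-I)^\top\big\|_{\rm op}+\|A\|_F^2\Big).
\end{equation}
Computing $A^\star$ is a semidefinite program.

\begin{theorem}\label{thm:adapt}
The bona fide estimator $\hat\pi_x=\sum_{j=1}^nA^\star_{0j}\delta_{Y_j}$ satisfies, for every $\Pa_X$,
\[
\sup_{\Q\in\Mcal(\Fcal_k)}\Rcal(\hat\pi,\Q)\le54\,\Rcal_n^+(\Fcal_k)+\frac{C\log n}{n}.
\]
\end{theorem}
We prove this in Appendix~\ref{app:adapt}. In particular, the bona fide rates of Corollary~\ref{cor:rates} are attained with both marginals and $\beta$ unknown.

\section{Applications}\label{sec:app}

\subsection{Kernel density machines with partial regularity in the response}

KDM avoids the logarithmic rate through its assumption on the response. We now determine how much of that assumption is needed. Let $\Ycal$ be any countably generated space with a kernel $k_\Ycal$ and RKHS $\Hcal_\Ycal$. We regard elements of $\Hcal\otimes\Hcal_\Ycal$ as $\Hcal$-valued functions on $\Ycal$. For $\theta\in[0,1]$, the model $\Mcal_\theta$ consists of the laws with
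\[
g(x,y)=1+\langle u(y),\phi(x)-\mu\rangle_\Hcal,\qquad\|u(y)\|_\Hcal\le1/4,
\]
where $u$ is measurable and satisfies the interpolation condition
\begin{equation}\label{eq:theta}
\inf_{v\in\Hcal\otimes\Hcal_\Ycal}\Big\{\int\|u-v\|_\Hcal^2\,d\Pa_Y+\tau\|v\|^2_{\Hcal\otimes\Hcal_\Ycal}\Big\}\le\tau^\theta\qquad\text{for all }\tau\in(0,1].
\end{equation}
For $\theta=0$ this condition is void. For $\theta=1$ the model contains the well-specified KDM model $g=1+h$ with $\|h\|_{\Hcal\otimes\Hcal_\Ycal}\le1/4$.

Our estimator uses $2n$ observations. From one half we compute the empirical mean $\hat\mu$ and covariance $\hat\Gamma$ of $\phi(X)$. With the other half, $(X_i,Y_i)_{i\le n}$, we minimize
\begin{equation}\label{eq:KDM}
\frac1n\sum_{i=1}^n\Big(\big\langle v(Y_i),(\hat\Gamma+\lambda)v(Y_i)\big\rangle_\Hcal-2\big\langle v(Y_i),\phi(X_i)-\hat\mu\big\rangle_\Hcal\Big)+\tau\|v\|^2_{\Hcal\otimes\Hcal_\Ycal}.
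\end{equation}
Here $\tau=C_0\log(n)/n$ and $\lambda=\sqrt\tau$, for a large universal constant $C_0$. With the minimizer $\hat v$ we set
\begin{equation}\label{eq:KDM2}
\hat g(x,y)=1+\langle\hat v(y),\phi(x)-\hat\mu\rangle_\Hcal,\qquad
\hat\pi_x=\frac{\sum_i\hat g(x,Y_i)_+\,\delta_{Y_i}}{\sum_i\hat g(x,Y_i)_+}.
\end{equation}
The least squares criterion and the truncation come from \citep{FMS,KDM}. What is new is the use of two penalties of very different sizes. The penalty $\lambda$ controls the variance of conditional expectations. The much smaller penalty $\tau$ is just large enough to keep noise from making the weights negative.

\begin{theorem}\label{thm:theta}
\begin{enumerate}
\item For all kernels, all marginals, all $\theta\in[0,1]$ and all $\Q\in\Mcal_\theta$, the estimator \eqref{eq:KDM2} has risk at most $C(\log(n)/n)^{\min\{\theta,1/2\}}$.
\item For all sufficiently large $n$ and all $\theta\in[0,1/2]$, there are kernels and marginals for which every bona fide estimator based on $n$ observations has worst-case risk at least $c\,n^{-\theta}(\log n)^{-6}$ on $\Mcal_\theta$, even if it knows the marginals.
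\item In the same sense, for all $\theta\in[0,1]$, every estimator has worst-case risk at least $c\,n^{-1/2}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:theta}. Signed estimators attain $n^{-1/2}$ for every $\theta$, by Corollary~\ref{cor:rates}. Up to logarithmic factors, positivity is therefore free if and only if $\theta\ge1/2$. The estimator \eqref{eq:KDM2} does not need to know $\theta$.

\subsection{Conditional samplers}

Any procedure that generates a response from a covariate defines a bona fide estimator, namely the law of its output. Our lower bounds therefore apply to all conditional generative models.

For a concrete case, let $X$ be uniform on $\{-1,1\}^d$ and let $\Fcal=\{0,\pm x_1/2,\dots,\pm x_d/2\}$. The likelihood of each outcome then depends on at most one coordinate. The signed weights $W(x,x')=1+\langle x,x'\rangle$ give risk at most $(d+1)/n$. By Proposition~\ref{prop:subg}, every sampler has worst-case risk at least $1/16$ as long as $n\le\frac12\e^{d/8}$.

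The hard instances in Lemma~\ref{lem:red} involve a single binary attribute of the response, and its proof works unchanged when $\Ycal$ consists of $M$ points. With $M=2n^3$, the lower bounds for samplers change by $O(1/n)$. That many points fit at mutual distance at least one on a unit sphere of dimension $O(\log n)$. The obstruction thus persists for Lipschitz test functions of a response of moderate dimension.

\section{Conclusion}\label{sec:concl}

An estimator of conditional distributions cannot be positive, agnostic about the response, and polynomially accurate in all dimensions at once. Without regularity in the response, every bona fide estimator reduces to local averaging, and its sample size can grow like a power of the covering number. Half of the response regularity assumed by KDM restores the regression rate up to logarithms, and less does not.

Three questions remain open: the exact power of the covering number in Theorem~\ref{thm:cover}, the logarithmic factors in Theorem~\ref{thm:theta}, and whether the threshold $\theta=1/2$ changes for densities that may vanish.

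\appendix
\section{Proofs}

We use two elementary facts repeatedly. If $\nu$ is a finite nonnegative measure and $\hat\pi$ is its normalization, then $\nu=(\nu1)\hat\pi$, and so
\begin{equation}\label{eq:norm}
|\hat\pi f-\nu f|\le|\nu1-1|\qquad\text{for }\|f\|_\infty\le1 .
\end{equation}
If $\E\,\e^{tZ_i}\le\e^{s^2t^2/2}$ for all $t\in\R$ and $i\le n$, then \citep[Section 2.5]{BLM}
\begin{equation}\label{eq:max}
\E\max_{i\le n}|Z_i|\le s\sqrt{2\log(2n)} .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:red}}\label{app:red}

Split $[0,1]$ into $M$ equal intervals. Choose $\sigma$ uniformly among the $\pm1$-valued functions that are constant on each interval and integrate to zero. For $h\in\Fcal$, consider the law with density $1+h(x)\sigma(y)$ with respect to $\Pa_X(dx)\,dy$. Its marginals are $\Pa_X$ and Lebesgue measure, it belongs to $\Mcal(\Fcal)$, and $\pi_x\sigma=h(x)$. Testing with $f=\sigma$ and averaging over $\sigma$ gives
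\begin{equation}\label{eq:avg}
\E\big(\hat\pi_{X_0}\sigma-h(X_0)\big)^2\le r .
\end{equation}

Put $\xi_i=\sigma(Y_i)$ and $G=(X_0,\dots,X_n,\xi_1,\dots,\xi_n)$. Given $\sigma$ and the covariates, the $\xi_i$ are independent signs with means $h(X_i)$. Hence $G$ is independent of $\sigma$. Given $G$ and $\sigma$, the $Y_i$ are independent and uniform on the sets $\{\sigma=\xi_i\}$. The event $D$ that they fall in distinct intervals therefore has probability at least $1-n^2/M$ given $G$.

The law of $(\sigma,Y_1,\dots,Y_n)$ given $G$ is invariant under permutations of the intervals. This has two consequences. First, given $G$ and $D$, the responses have the uniform law $U$ on $n$-tuples that occupy distinct intervals. This law depends neither on $G$ nor on $h$. Second, given $G$ and such a tuple, the value of $\sigma$ on each unoccupied interval has mean $-\sum_i\xi_i/(M-n)$.

Let $v_i$ be the measure that $\hat\pi_{X_0}$ gives to the interval containing $Y_i$. Let $w_i$ be its average over $(Y_1,\dots,Y_n)\sim U$, with the covariates held fixed. These weights do not depend on $h$. They satisfy $\sum_i|w_i|\le\Lambda$ and are nonnegative in the bona fide case. With $Z=\sum_iw_i\xi_i-h(X_0)$, the two consequences give
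\[
\E\big[\hat\pi_{X_0}\sigma-h(X_0)\mid G,D\big]=Z+\rho,\qquad|\rho|\le\frac{\Lambda n}{M-n}\le\frac{2\Lambda n}{M}.
\]
Both $|Z|$ and $|Z+\rho|$ are at most $2\Lambda$. By \eqref{eq:avg} and Jensen's inequality, $(1-n^2/M)\,\E(Z+\rho)^2\le r$. It follows that
\[
\E Z^2\le r+\frac{4\Lambda^2n^2}{M}+\frac{8\Lambda^2n}{M}\le r+\frac{12\Lambda^2n^2}{M}.
\]
Conditioning on the covariates gives
\[
\E Z^2=\E\Big(\sum_iw_ih(X_i)-h(X_0)\Big)^2+\E\sum_iw_i^2\big(1-h(X_i)^2\big),
\]
and $1-h^2\ge3/4$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

\emph{Upper bounds.} Let $W1=1$ and put $\nu_x=n^{-1}\sum_iW(x,X_i)\delta_{Y_i}$. For $\|f\|_\infty\le1$, the bias of $\nu_xf$ is $\int f(y)(Wh_y-h_y)(x)\,\Pa_Y(dy)$, and its variance is at most $n^{-1}\|W(x,\cdot)\|_2^2$. Jensen's inequality yields
\begin{equation}\label{eq:nu}
\E(\nu_{X_0}f-\pi_{X_0}f)^2\le\Phi_n(W).
\end{equation}
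If $W$ is bounded, $\nu$ has finite mass. Bounded $W$ are dense in $\{W:W1=1\}$ and $\Phi_n$ is continuous, so $\Rcal_n^\pm\le\Phi_n^\pm$. If $W$ is Markov, \eqref{eq:NW} is the normalization of $\nu$. Applying \eqref{eq:nu} to $f$ and to $1$, and using \eqref{eq:norm}, bounds its risk by $4\Phi_n(W)$.

\emph{Lower bounds.} Let an estimator have worst-case risk $r$. The model contains all laws under which $Y$ is Bernoulli$(p)$ and independent of $X$. The minimax squared error for $p$ is $1/(4(1+\sqrt n)^2)$ \citep[Section 5.1]{LC}. Testing with $f(y)=2y-1$ therefore gives
\begin{equation}\label{eq:par}
r\ge1/(4n).
\end{equation}
Take the weights of Lemma~\ref{lem:red} and define
\[
W_0(x,x')=\sum_{i=1}^n\E[w_i\mid X_0=x,\,X_i=x'] .
\]
Then $W_0h(X_0)=\E[\sum_iw_ih(X_i)\mid X_0]$ and $\|W_0\|_{\rm HS}^2\le n\,\E\sum_iw_i^2$. By Jensen's inequality, $\Phi_n(W_0)\le\frac43(r+12\Lambda^2n^2/M)$.

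Now let $W(x,x')=W_0(x,x')+1-(W_01)(x)$. Then $W1=1$, and $Wh=W_0h$ on $\Fcal$ because these functions are centered. Moreover $\|W\|_{\rm HS}^2=\|W_0\|_{\rm HS}^2-\|W_01\|_2^2+1$. In the bona fide case we take $\Lambda=1$, so that $W_0\ge0$ and $W_01\le1$, and $W$ is Markov. Letting $M\to\infty$ and using \eqref{eq:par}, the relevant infimum of $\Phi_n$ is at most $\frac43r+\frac1n\le6r$. \qed

\subsection{Proof of Proposition~\ref{prop:subg}}\label{app:subg}

Let $r$ be the worst-case risk, take the weights of Lemma~\ref{lem:red}, and put $b(x)=\E[\sum_iw_i\psi(X_i)\mid X_0=x]$. For every unit vector $t$, \eqref{eq:max} gives
\[
\langle t,b(x)\rangle\le\Lambda\,\E\max_i|\langle t,\psi(X_i)\rangle|\le\Lambda s\sqrt{2\log(2n)} .
\]
The same bound thus holds for $|b(x)|$. Average the inequality of the lemma over $h=\sqrt a\,\psi_l$, $l\le d$, and apply Jensen's inequality. As $\E|\psi(X_0)|^2=d$, we obtain
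\[
r+\frac{12\Lambda^2n^2}{M}\ge\frac ad\,\E|b(X_0)-\psi(X_0)|^2\ge\frac ad\Big(\sqrt d-\Lambda s\sqrt{2\log(2n)}\Big)_+^2 .
\]
Let $M\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

Put $m(\epsilon)=\#\{i:a_i>\epsilon\}$ and $V(\epsilon)=\prod_i\max\{1,a_i/\epsilon\}^{1/2}$. The usual volume estimates give
\begin{equation}\label{eq:vol}
V(\epsilon)\le N(\epsilon)\le V(\epsilon/18).
\end{equation}
To see this, let $E$ be the projection of $\Fcal_k$ onto its first $m(\epsilon)$ axes. Its volume is $V(\epsilon)$ times that of a ball of radius $\sqrt\epsilon$, which proves the first inequality. Since $E$ contains such a ball, a maximal $\sqrt\epsilon$-separated subset of $E$ has at most $3^{m(\epsilon)}V(\epsilon)\le V(\epsilon/9)$ points. The remaining axes add at most $\epsilon$ to the squared distance. Hence $N(2\epsilon)\le V(\epsilon/9)$.

\emph{Part 1, signed estimators.} The choice $W=1+\sum_{i\le m}\psi_i\otimes\psi_i$ gives
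\begin{equation}\label{eq:proj}
\Phi_n^\pm\le a_{m+1}+(m+1)/n .
\end{equation}
Take $m=m(4\epsilon)$ and note that $2^m\le V(\epsilon)\le N(\epsilon)$.

\emph{Part 1, bona fide estimators.} Let $\eta=6\epsilon\le1$ and $m=m(\eta)$. If $m=0$, take $W=1$. Otherwise put $\psi=(\psi_1,\dots,\psi_m)$ and $\delta_i=\sqrt{\eta/a_i}<1$. Let $\rho(x)$ be the least element of $\{1,2,4,\dots\}$ that is at least $|\psi(x)|/\sqrt m$. Then $\rho^2\le1+4|\psi|^2/m$, so $\E\rho(X)^2\le5$.

With independent standard normal variables $Z_i$, define
\[
U=(\rho(X),U_1,\dots,U_m),\qquad U_i=\psi_i(X)/\rho(X)+\delta_iZ_i ,
\]
if $\rho(X)\le\eta^{-1/2}$, and $U=*$ otherwise. Let $p(u\mid x)$ be the conditional density of $U$, with counting measure for $\rho$ and for $*$, and let $p(u)$ be its marginal density. The operator $Th=\E[h(X)\mid U]$ is a contraction with integral kernel $p(u\mid x)/p(u)$. We take $W=T^*T$, that is,
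\[
W(x,x')=\int\frac{p(u\mid x)\,p(u\mid x')}{p(u)}\,du .
\]
This is nonnegative and satisfies $W1=1$.

For the bias, note that $Wh(X)=\E[Th(U)\mid X]$. For any function $G$ we thus have
\[
\|Wh-h\|_2^2\le\E\big(h(X)-Th(U)\big)^2\le\E\big(h(X)-G(U)\big)^2 .
\]
For $h=\sum_i\sqrt{a_i}\,t_i\psi_i\in\Fcal_k$, choose $G(U)=\rho\sum_{i\le m}\sqrt{a_i}\,t_iU_i$ and $G(*)=0$. The axes $i>m$ contribute at most $\eta$. The Gaussian noise contributes at most $\eta\,\E\rho^2\le5\eta$. The event $U=*$ has probability at most $5\eta$ and contributes at most $5\eta/4$. Hence $\|Wh-h\|_2^2\le8\eta$.

For the variance, any envelope $\bar p(u)\ge\sup_xp(u\mid x)$ satisfies
\[
\|W\|_{\rm HS}^2\le\|T\|_{\rm HS}^2=\iint\frac{p(u\mid x)^2}{p(u)}\,\Pa_X(dx)\,du\le\int\bar p(u)\,du .
\]
Fix a value of $\rho$. The Gaussian mean $v=\psi(x)/\rho$ has $|v|^2\le m$. Since $\delta_i\le1$, for $u\in\R^m$,
\[
\sum_i\frac{(u_i-v_i)^2}{2\delta_i^2}\ge\frac{|u-v|^2}2\ge\frac{|u|^2}4-\frac m2 .
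\]
This value of $\rho$ therefore contributes at most $(2\e)^{m/2}\prod_{i\le m}\delta_i^{-1}\le V(\epsilon)$ to the integral of the envelope, because $2\e<6$. There are at most $1+\frac12\log_2(1/\eta)$ values of $\rho$, and the symbol $*$ contributes at most $1$. So $\|W\|_{\rm HS}^2\le CN(\epsilon)\log(1/\epsilon)$, and Theorem~\ref{thm:char} completes part 1.

\emph{Part 2.} Let $X=(\alpha_1,\alpha_2,\dots)$ consist of independent uniform angles. Put $\psi_{2j-1}=\sqrt2\cos\alpha_j$ and $\psi_{2j}=\sqrt2\sin\alpha_j$. The kernel $k=16\sum_ia_i\psi_i\otimes\psi_i$ has $k(x,x)\le32\sum_ia_i\le1$ and the required spectrum.

Suppose $\Rcal_n^+(\Fcal_k)\le\epsilon$. Then $n\ge1/(4\epsilon)$ by \eqref{eq:par}. Put $\eta=7\epsilon$. We may assume $\eta\le1$, since otherwise $N(7\epsilon)=1$. By Theorem~\ref{thm:char}, some Markov $W$ has $\Phi_n(W)\le\eta$. Let $(\alpha,\alpha')$ have density $W$ with respect to $\Pa_X\otimes\Pa_X$. As $\|W\psi_i-\psi_i\|_2^2\le\eta/a_i$, we have, whenever $t_j\coloneqq\sqrt{a_{2j}/\eta}$ is positive,
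\[
\E\big[1-\cos(\alpha_j-\alpha_j')\big]=\frac12\sum_{i\in\{2j-1,2j\}}\langle\psi_i,\psi_i-W\psi_i\rangle\le\frac1{t_j}.
\]
Under the product measure, the differences $\alpha_j-\alpha_j'$ are independent uniform angles. Since $1-\cos z\ge2z^2/\pi^2$ on $[-\pi,\pi]$,
\[
\frac1{2\pi}\int_{-\pi}^\pi\e^{-t(1-\cos z)}\,dz\le\sqrt{\frac{\pi}{8t}}\le t^{-1/2}.
\]
Let $H=-\sum_{j:\,t_j>\e^2}t_j(1-\cos(\alpha_j-\alpha_j'))$, which is a finite sum. With integrals taken under the product measure, two applications of Jensen's inequality give
\[
\log(n\eta)\ge\log\!\int W^2\ge\int W\log W\ge\int WH-\log\!\int\e^H\ge\sum_j\big(\tfrac12\log t_j-1\big)_+ .
\]
Writing $q_i=\max\{1,a_i/(\e^4\eta)\}$, this says $n\eta\ge\prod_jq_{2j}^{1/4}$. The $q_i$ are nonincreasing and $q_1\le1/\eta$. Hence
\[
n\eta\ge\prod_{i\ge2}q_i^{1/8}\ge\eta^{1/8}\,V(\e^4\eta)^{1/4}.
\]
By \eqref{eq:vol} and $\eta\le1$, we conclude that $n\ge N(126\,\e^4\epsilon)^{1/4}$. \qed

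\subsection{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

\emph{Upper bounds in parts 1 and 2.} For signed estimators, use \eqref{eq:proj} with $m=\lceil n^{1/(1+\beta)}\rceil$, or with all axes if there are fewer. For bona fide estimators, let $m_0=\log(n)/\beta$ and $\epsilon=18m_0^{-\beta}$. By \eqref{eq:vol},
\[
\log N(\epsilon)\le\frac\beta2\sum_{i\le m_0}\log\frac{m_0}i\le\frac{\beta m_0}2=\log\sqrt n .
\]
Theorem~\ref{thm:cover} gives the claim for large $n$, and the risk never exceeds $4$. Every kernel satisfies $a_i\le1/(16i)$, since the $a_i$ are nonincreasing and sum to at most $1/16$.

\emph{Lower bounds.} Let $X$ be uniform on $\{-1,1\}^d$, and suppose that $\sqrt a\,x_l\in\Fcal_k$ for all $l$. Proposition~\ref{prop:subg} applies with $s=1$. For $d=\lceil8\Lambda^2\log(2n)\rceil$ it bounds the risk of estimators of mass at most $\Lambda$ from below by $a/4$. For arbitrary estimators, $\Phi_n(W)\le a/4$ forces $\|Wx_l\|_2\ge1/2$ for all $l$, and so $\|W\|_{\rm HS}^2\ge d/4$. Hence $\Phi_n^\pm\ge\frac14\min\{a,d/n\}$.

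The kernel $d^{-\beta}\langle x,x'\rangle$ has $a_1=\dots=a_d=d^{-\beta}/16$ and allows $a=d^{-\beta}/16$. The choices $d=\lceil8\log(2n)\rceil$ and $d=\lceil n^{1/(1+\beta)}\rceil$ prove part 1.

On the cube, the Gaussian kernel equals $\exp(\langle x,x'\rangle/d-1)$. By its power series, it remains positive semidefinite after subtracting $\langle x,x'\rangle/(\e d)$. Its RKHS therefore contains the linear functions, with
\begin{equation}\label{eq:gauss}
\|\langle t,\cdot\rangle\|_\Hcal^2\le\e d\,|t|^2 .
\end{equation}
We can thus take $a=1/(16\e d)$. This proves the lower bounds in parts 2 and 3.

\emph{Upper bound in part 3.} We may assume $\Lambda^2\ge8$. Let $\lambda=\max\{n^{-1/2},8/\Lambda^2\}$ and
\[
W(x,x')=1+\big\langle\phi(x)-\mu,(\Gamma+\lambda)^{-1}(\phi(x')-\mu)\big\rangle_\Hcal .
\]
Since $\|\Gamma(\Gamma+\lambda)^{-2}\|\le1/(4\lambda)$, we have $\|Wh-h\|_2^2\le\lambda$ on $\Fcal_k$, and $\|W(x,\cdot)\|_2^2\le1+1/\lambda\le\Lambda^2/4$ for all $x$. By \eqref{eq:nu}, the estimator $\nu$ has risk at most $\lambda+(1+1/\lambda)/n$. By Chebyshev's inequality, $n^{-1}\sum_i|W(x,X_i)|$ exceeds $\Lambda$ with probability at most $1/n$. On that event we replace $\nu_x$ by $\delta_{Y_1}$, which adds at most $4/n$ to the risk. \qed

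\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

Take $X_0$ as the query point. For a stochastic matrix $A$, put $\Delta_i=\sum_jA_{ij}\phi(X_j)-\phi(X_i)$. Then \eqref{eq:J} reads
\[
J(A)=\frac1{16}\Big\|\frac1{n+1}\sum_{i=0}^n\Delta_i\otimes\Delta_i\Big\|_{\rm op}+\frac{\|A\|_F^2}{n+1}.
\]
For $A=A^\star$, conditioning on the covariates and applying Jensen's inequality in $y$ bounds the risk by
\[
\sup_{\|u\|_\Hcal\le1/4}\E\langle u,\Delta_0\rangle_\Hcal^2+\E\sum_j(A^\star_{0j})^2 .
\]
By uniqueness, $A^\star$ is continuous in $K$ and equivariant under permutations of the exchangeable points $X_0,\dots,X_n$. We may therefore replace the index $0$ by an average over all indices. The risk is thus at most $\E J(A^\star)$.

We bound this by comparison. Fix a Markov $W$, and put $v=\|W\|_{\rm HS}^2/n$ and $Z_i=n^{-1}\sum_{j\ne i}W(X_i,X_j)$. Then $\E(Z_i-1)^2\le v$. For $j\ne i$ let $A_{ij}=W(X_i,X_j)/(nZ_i)$, or $A_{ij}=1/n$ if $Z_i=0$. We have
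\[
\E\sum_jA_{ij}^2\le\Pa(Z_i<1/2)+4v\le8v .
\]
Let $B(x)=\int W(x,x')\phi(x')\,\Pa_X(dx')-\phi(x)$. Then $\|B(x)\|_\Hcal\le2$ and
\[
\tfrac1{16}\|\E[B(X)\otimes B(X)]\|_{\rm op}=\sup_{h\in\Fcal_k}\|Wh-h\|_2^2 .
\]
Given $X_i$, the vector $n^{-1}\sum_{j\ne i}W(X_i,X_j)\phi(X_j)$ has mean $B(X_i)+\phi(X_i)$, and its expected squared deviation from this mean is at most $v$. As in \eqref{eq:norm}, it differs from $\sum_jA_{ij}\phi(X_j)$ by at most $|Z_i-1|$ in norm. Hence $\E\|\Delta_i-B(X_i)\|_\Hcal^2\le4v$. It follows that
\[
\E J(A)\le\frac{2S+8v}{16}+8v,\qquad S\coloneqq\E\Big\|\frac1{n+1}\sum_iB(X_i)\otimes B(X_i)\Big\|_{\rm op}.
\]

Rudelson's lemma \citep{Rud}, applied in the span of vectors $b_0,\dots,b_n$, states that for independent uniform signs $\varepsilon_i$,
\[
\E\Big\|\sum_i\varepsilon_i\,b_i\otimes b_i\Big\|_{\rm op}\le C\sqrt{\log n}\,\max_i\|b_i\|\,\Big\|\sum_ib_i\otimes b_i\Big\|_{\rm op}^{1/2}.
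\]
Symmetrization then gives $S\le\|\E[B\otimes B]\|_{\rm op}+C\sqrt{S\log(n)/n}$, and so $S\le2\|\E[B\otimes B]\|_{\rm op}+C\log(n)/n$. Therefore $\E J(A^\star)\le\E J(A)\le9\Phi_n(W)+C\log(n)/n$. Take the infimum over $W$ and apply Theorem~\ref{thm:char}. \qed

\subsection{Proof of Theorem~\ref{thm:theta}}\label{app:theta}

\emph{Part 1.} We may assume $\tau\le1$. An average of $n$ independent centered Hilbert space valued variables bounded by $b$ has norm above $t$ with probability at most $2\e^{-nt^2/(2b^2)}$ \citep{Pin}. We apply this to $\phi(X)$ and to $\phi(X)\otimes\phi(X)$. If $C_0$ is large, then with probability at least $1-C/n$,
\[
\|\hat\Gamma-\Gamma\|_{\rm op}\le\lambda/2,\qquad\|\hat\mu-\mu\|_\Hcal\le\lambda/2 .
\]
The complementary event adds at most $C/n$ to the risk, so we fix $\hat\mu$ and $\hat\Gamma$ with these properties. Then
\[
\Gamma'\coloneqq\int(\phi-\hat\mu)\otimes(\phi-\hat\mu)\,d\Pa_X=\Gamma+(\mu-\hat\mu)\otimes(\mu-\hat\mu)\preceq\hat\Gamma+\lambda .
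\]
We also condition on $Y_1,\dots,Y_n$. The $X_i$ are then independent, with densities $g(\cdot,Y_i)\in[1/2,3/2]$. Writing $u_i=u(Y_i)$, the vector $\zeta_i=\phi(X_i)-\hat\mu$ has mean $\Gamma u_i+\mu-\hat\mu$ and second moment operator at most $\frac32(\hat\Gamma+\lambda)$.

\emph{Coordinates.} Let $L=(k_\Ycal(Y_i,Y_j)/n)_{i,j}$ have eigenvalues $b_j$ and orthonormal eigenvectors $e_j$. We identify $\Hcal^n$ with $\Hcal\otimes\R^n$, let operators on $\Hcal$ act componentwise, and write $z^{(j)}=\sum_ie_j(i)z_i$. A vector $z\in\Hcal^n$ has the form $(v(Y_i))_i$ if and only if $z^{(j)}=0$ whenever $b_j=0$. The least squared norm of such a $v$ is
\begin{equation}\label{eq:minnorm}
\frac1n\sum_{j:\,b_j>0}\frac{\|z^{(j)}\|_\Hcal^2}{b_j}.
\end{equation}
Problem \eqref{eq:KDM} therefore separates over $j$, and $(\hat v(Y_i))_i=S\zeta$ with
\[
S=\sum_{j:\,b_j>0}(\hat\Gamma+\lambda_j)^{-1}\otimes e_je_j^\top,\qquad\lambda_j=\lambda+\tau/b_j .
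\]
From this formula we read off
\begin{equation}\label{eq:S}
S(\hat\Gamma+\lambda)S\preceq S,\qquad S\preceq\lambda^{-1}I,\qquad S\preceq\tau^{-1}I\otimes L .
\end{equation}

\emph{Bias.} Let $\bar g$ be the conditional mean of $\hat g$. Write $\mathbf u=(u_i)_i$, $z=S\,\E\zeta-\mathbf u$, and $[z]^2=n^{-1}\sum_i\langle z_i,\Gamma'z_i\rangle_\Hcal$. Then
\[
(\bar g-g)(x,Y_i)=\langle z_i,\phi(x)-\hat\mu\rangle_\Hcal+\langle u_i,\mu-\hat\mu\rangle_\Hcal .
\]
The last term is at most $\lambda$ in absolute value. The first has mean square $[z]^2$, averaged over $i$ and $x\sim\Pa_X$. Decompose
\[
z=S\gamma-(I-S\hat\Gamma)\mathbf u,\qquad\gamma_i=(\Gamma-\hat\Gamma)u_i+\mu-\hat\mu .
\]
As $\|\gamma_i\|_\Hcal\le\lambda$, \eqref{eq:S} gives $[S\gamma]^2\le\lambda$. The $j$th block of $I-S\hat\Gamma$ is $R_j=\lambda_j(\hat\Gamma+\lambda_j)^{-1}$, or $R_j=I$ if $b_j=0$. Since $\hat\Gamma\preceq I$, we have $R_j(\hat\Gamma+\lambda)R_j\preceq\lambda+\min\{1,\tau/b_j\}$. For every $v\in\Hcal\otimes\Hcal_\Ycal$, \eqref{eq:minnorm} now yields
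\begin{align*}
[(I-S\hat\Gamma)\mathbf u]^2&\le\lambda+\frac1n\sum_j\min\{1,\tau/b_j\}\,\|\mathbf u^{(j)}\|_\Hcal^2\\
&\le\lambda+\frac2n\sum_i\|u_i-v(Y_i)\|_\Hcal^2+2\tau\|v\|^2_{\Hcal\otimes\Hcal_\Ycal}.
\end{align*}
Averaging over the $Y_i$ and using \eqref{eq:theta}, we obtain
\begin{equation}\label{eq:bias}
\E\,\frac1n\sum_i(\bar g-g)(X_0,Y_i)^2\le C(\lambda+\tau^\theta).
\end{equation}

\emph{Fluctuations.} Fix $x$ and put $\omega=\phi(x)-\hat\mu$ and $D_i=(\hat g-\bar g)(x,Y_i)$. Note that $\|\omega\|_\Hcal\le2$ and $\|\zeta_i\|_\Hcal\le2$. For $t\in\R^n$,
\[
\sum_it_iD_i=\sum_i\big\langle(S(\omega\otimes t))_i,\ \zeta_i-\E\zeta_i\big\rangle_\Hcal
\]
is a sum of independent centered terms. By \eqref{eq:S}, its variance is at most $\frac32\langle\omega\otimes t,S(\omega\otimes t)\rangle$. For $t_i=f(Y_i)/n$ with $\|f\|_\infty\le1$, this is at most $6/(n\lambda)$.

When $t$ is a coordinate vector, the last inequality in \eqref{eq:S} and $L_{ii}\le1/n$ bound the variance by $6/(n\tau)$. The Cauchy--Schwarz inequality for the quadratic form of $S$ bounds each term by $8/(n\tau)$. Bernstein's inequality \citep[Section 2.8]{BLM} then gives $\Pa(|D_i|>1/2)\le2\e^{-n\tau/60}$. Since also $|D_i|\le8/\tau$, for large $C_0$ we have
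\begin{equation}\label{eq:tail}
\E\big[D_i^2\,1_{\{|D_i|>1/2\}}\big]\le C/n .
\end{equation}

\emph{Conclusion of part 1.} Because $g\ge1/2$, the negative part of $\hat g$ satisfies
\[
\hat g(x,Y_i)_-\le|(\bar g-g)(x,Y_i)|+|D_i|\,1_{\{|D_i|>1/2\}} .
\]
For $\nu_x=n^{-1}\sum_i\hat g(x,Y_i)_+\delta_{Y_i}$ we decompose
\begin{align*}
\nu_xf-\pi_xf={}&\frac1n\sum_if(Y_i)(\hat g_-+\bar g-g)(x,Y_i)+\frac1n\sum_if(Y_i)D_i\\
&+\Big(\frac1n\sum_if(Y_i)g(x,Y_i)-\pi_xf\Big).
\end{align*}
At $x=X_0$, the first term has mean square at most $C(\lambda+\tau^\theta)$, by \eqref{eq:bias} and \eqref{eq:tail}. The second has mean square at most $6/(n\lambda)\le C\lambda$. The third is a centered average of bounded i.i.d.\ variables and has mean square at most $C/n$. These bounds also hold for $f=1$, so \eqref{eq:norm} proves part 1.

\medskip
\emph{Part 2.} Let $X$ be uniform on $\{-1,1\}^d$, with the Gaussian kernel of Corollary~\ref{cor:rates} and $d=\lceil C_1\log^3n\rceil$ for a large constant $C_1$. Let $Y$ be uniform on $\{1,\dots,n\}\times\{-1,1\}$, with $k_\Ycal(y,y')=1_{\{y=y'\}}$. Draw $t_1,\dots,t_n$ independently and uniformly from the $2d$ signed coordinate vectors of $\R^d$, and set
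\[
g\big(x,(j,s)\big)=1+\delta s\langle t_j,x\rangle,\qquad\delta^2=\frac{(2n)^{-\theta}}{16\e d}.
\]
This density preserves both marginals. By \eqref{eq:gauss}, $\|u(y)\|_\Hcal^2\le\e d\delta^2\le1/16$. The choices $v=0$ and $v=u$ bound the infimum in \eqref{eq:theta} by $\e d\delta^2\min\{1,2n\tau\}\le\tau^\theta$. All these laws therefore lie in $\Mcal_\theta$.

Let a bona fide estimator have worst-case risk $r$. The test functions $f_l(j,s)=s\,t_{jl}$, $l\le d$, have disjoint supports, so every sum $\sum_l\pm f_l$ is bounded by one. Averaging over the signs gives $\sum_l\E(\hat\pi_{X_0}f_l-\pi_{X_0}f_l)^2\le r$. Moreover $\sum_lx_l\,\pi_xf_l=\delta n^{-1}\sum_j\langle t_j,x\rangle^2=\delta$. By the Cauchy--Schwarz inequality, $T=\sum_lX_{0l}\,\hat\pi_{X_0}f_l$ satisfies
\begin{equation}\label{eq:T}
\E T\ge\delta-\sqrt{dr}.
\end{equation}

On the other hand, $T=\sum_jc_j\langle t_j,X_0\rangle$, where $c_j=\hat\pi_{X_0}\{(j,1)\}-\hat\pi_{X_0}\{(j,-1)\}$ and $\sum_j|c_j|\le1$. Let $\bar t_j$ be the posterior mean of $t_j$ given the sample. Since $X_0$ is independent of the sample and of the $t_j$, \eqref{eq:max} gives
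\[
\E T\le\E\max_j|\langle\bar t_j,X_0\rangle|\le\sqrt{2\log(2n)}\ \E\max_j|\bar t_j| .
\]
Let $n_j$ be the number of responses whose first component is $j$. It is binomial with mean one, so $\E\,\e^{n_j}\le6$. Hence $\max_jn_j\le3\log n$ with probability at least $1-6n^{-2}$. On this event $\delta n_j\le1/2$, provided that $C_1$ is large.

The posterior weight of each of the $2d$ values of $t_j$ is proportional to a product of $n_j$ factors $1\pm\delta$. This product lies in $[1-\delta n_j,1+2\delta n_j]$. Each coordinate of $\bar t_j$ is thus at most $3\delta n_j/d$ in absolute value, and $|\bar t_j|\le9\delta\log(n)/\sqrt d$. Off the event we use $|\bar t_j|\le1$. For large $C_1$ and $n$,
\[
\E T\le\sqrt{2\log(2n)}\Big(\frac{9\delta\log n}{\sqrt d}+\frac6{n^2}\Big)\le\frac\delta2 .
\]
Together with \eqref{eq:T}, this gives $r\ge\delta^2/(4d)\ge c\,n^{-\theta}(\log n)^{-6}$.

\medskip
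\emph{Part 3.} This is the usual regression bound. Use the same cube and kernels, with $d=\lceil\sqrt n\rceil$ and $Y$ uniform on $\{-1,1\}$. For $t\in\{-1,1\}^d$ let $g(x,y)=1+\delta y\langle t,x\rangle$, where $\delta=1/(4\sqrt\e\,d)$. By \eqref{eq:gauss}, these laws lie in $\Mcal_1\subseteq\Mcal_\theta$.

If two vectors $t$ differ in one coordinate, the Kullback--Leibler divergence between the corresponding samples is at most $5n\delta^2\le1/2$. By Assouad's lemma \citep[Theorem 2.12]{Tsy}, every estimator of $t$ then errs in at least $d/4$ coordinates in expectation, for some $t$. For $f(y)=y$ we have $\pi_xf=\delta\langle t,x\rangle$. Estimate $t_l$ by the sign of $\int x_l\,\hat\pi_xf\,\Pa_X(dx)$. Each wrong sign contributes at least $\delta^2$ to the squared $L^2_{\Pa_X}$-error. The worst-case risk is therefore at least $d\delta^2/4\ge c\,n^{-1/2}$. \qed

\end{document}
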